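# How a Learned Temperature Turns the Modality Gap into a Lost Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive models such as CLIP place image and text embeddings on two nearly parallel hyperplanes. Yaras et al. (2024) impose this geometry as a constraint and show that a learned temperature makes the gap between the hyperplanes close slowly. We remove the constraint and ask whether the direction occupied by the gap is returned to the data as the gap closes. It need not be. Consider gradient flow on $n$ pairs of free unit vectors in $\mathbb R^{d+1}$, where $d+2\le n\le 2d$, or $n=2^{d-1}$ with $d\ge5$. If the relative learning rate $\eta$ of the temperature exceeds $2/n$, then from an open set of initializations the modalities become parallel and merge inside a hyperplane. The loss and the gap vanish, but one dimension is lost. The limit can be a strict saddle of the loss at every fixed temperature, and can fail to maximize the margin even locally. The threshold is sharp: for $\eta<2/n$, parallel closure onto these limits has probability zero. At a fixed temperature, almost no initialization loses a dimension.

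**Keywords:** Modality Gap, Learnable Temperature, Dimensional Collapse, Implicit Bias

## 1 Introduction

Contrastive Language–Image Pre-training (CLIP) embeds images and texts on a common sphere, training the embeddings jointly with a softmax temperature (Radford et al., 2021). The two modalities typically remain separated by a *modality gap* (Liang et al., 2022), along which neither varies much (Zhang et al., 2023). One direction of the embedding space thus records the modality of a sample and little else. When there are more pairs than dimensions, that direction could instead help to tell samples apart. This suggests a question:

> *As the gap closes, does the model get that direction back?*

**Prior arts & limitations.** Yaras et al. (2024) prove that, with a learned temperature, the gap decays no faster than $1/\log(t)^2$. Their model constrains the modalities to be parallel, so it cannot address the question. Chowers et al. (2026) show that the gradient at two tight clusters shrinks the variance along the gap. They also show that exactly parallel modalities persist if the softmax matrices remain doubly stochastic, which leaves the fate of perturbations undetermined. Zhang et al. (2024) and Yi et al. (2025) assume a dimensional collapse and derive a gap from it. We study the opposite implication.

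**Understanding the lost dimension through learning dynamics.** Two effects compete when a matched pair moves along the gap direction.

- **Spreading.** The pair moves away from other pairs, which lowers the loss.
- **Locking.** Its text approaches all the images, or its image approaches all the texts, which raises the loss.

The relative strength of locking is about $\beta\Delta^2$, where $\beta$ is the inverse temperature and $\Delta$ is the gap. At a fixed temperature, locking disappears as the gap closes. With a learned temperature, $\beta\Delta^2$ can diverge even as $\Delta\to0$.

**Summary of our contributions.**

- **Explanation.** For $\eta>2/n$, we prove that parallel modalities attract an open set of unconstrained trajectories and carry them to a rank-deficient limit (Theorem 3.2). The threshold is sharp (Theorem 3.3).
- **Mitigation.** Fixing the temperature almost surely prevents the loss of a dimension (Theorem 4.1). On explicit initializations, slowing it changes the limit from a suboptimal configuration to the optimal simplex (Theorem 4.2).

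Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Problem Setup

**Contrastive loss with free embeddings.** Let $W=(x_1,\dots,x_n,y_1,\dots,y_n)$ consist of unit vectors in $\mathbb R^{d+1}$, and put $Z_{ij}=\langle x_i,y_j\rangle$. A *comparison* is a triple $I=(i,j,k)$ with $i\ne j$ and $k\in\{i,j\}$. Its margin is $m_I=Z_{kk}-Z_{ij}$. The CLIP loss is
$$
\ell=\frac1{2n}\sum_{k=1}^n\Big[\log\Big(1+\sum_{j\ne k}e^{-\beta m_{kjk}}\Big)+\log\Big(1+\sum_{i\ne k}e^{-\beta m_{ikk}}\Big)\Big],\qquad \beta=e^\nu .
$$
As in Yaras et al. (2024), the *margin* is $\alpha=\min_I m_I$ and the *gap* is $\Delta=|\frac1n\sum_i(x_i-y_i)|$.

**Gradient flow dynamics.** With $\nabla$ the Riemannian gradient on the product of spheres, we study
$$
\frac{dW}{dt}=-\nabla\ell,\qquad \frac{d\nu}{dt}=-\eta\,\frac{\partial\ell}{\partial\nu}. \tag{1}
$$
Equal learning rates correspond to $\eta=1$, and a fixed temperature to $\eta=0$.

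**Flat codes.** A *flat code* $U=(u_i)$ consists of $n$ distinct unit vectors spanning a hyperplane $v^\perp$, where $|v|=1$. We identify it with the configuration $x_i=y_i=u_i$. Its margin is $\alpha_0=1-c$, where $c=\max_{i\ne j}\langle u_i,u_j\rangle$. The ordered pairs attaining $c$ are its *contacts*, and they form a set $E$. The code is *centered* if $\sum_i u_i=0$.

For in-plane displacements $w=(w_i)$, with $w_i\perp u_i,v$, define
$$
(L^\pm w)_{ij}=\langle w_i,u_j\rangle\pm\langle u_i,w_j\rangle,\qquad (i,j)\in E.
$$
Call $a\in\mathbb R^n$ *linear*, or *affine*, if $a_i=f(u_i)$ for a linear, or affine, function $f$.

A *regular family* $\mathcal F$ is a rotation-invariant embedded manifold of flat codes with the same $c\ge0$ and the same connected contact graph, on which:

- the maps $L^\pm$ have constant rank;
- $\operatorname{im}L^+$ is orthogonal to some vector with positive entries;
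- the tangent space is $\{(w_i+a_iv)_i: w\in\ker L^+,\ a\text{ linear}\}$.

**Locked codes.** A centered code $U_0\in\mathcal F$ is *locked with offset* $\rho_0\in\mathbb R$ if the following conditions hold.

- **(L1)** If $(a_i-a_j)_E\in\operatorname{im}L^-$ and $\rho_0(a_i+a_j)_E\in\operatorname{im}L^+$, then $a$ is affine.
- **(L2)** There is a strictly positive probability $\mu$ on the comparisons with $(i,j)\in E$ such that $\mu_{ijk}=\mu_{jik}$, the $(i,j)$-marginal of $\mu$ is orthogonal to $\operatorname{im}L^+$, and
$$2\mu(k=l)-(1+c)\,\mu(i=l)=\alpha_0/n\qquad\text{for every }l.$$
- **(L3)** If $\rho_0\ne0$, then $i$ is uniform under $\mu$, and every code in $\mathcal F$ is centered.

Condition (L1) says that in-plane motion cannot cancel the effect of bending the hyperplanes. Conditions (L2) and (L3) balance the forces on the pairs. For modalities at heights $\gamma_X$ and $\gamma_Y$, the offset represents $(\gamma_X+\gamma_Y)/(\gamma_X-\gamma_Y)$.

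**Lemma 2.1.** *The following are regular families.*

*(a) Orthogonal simplices, for $d+2\le n\le2d$. Split the indices into $n-d$ blocks whose sizes differ by at most one. Take all codes in which the blocks span mutually orthogonal subspaces, and each block forms a simplex with negative pairwise inner products and the origin in its relative interior. Here $c=0$, and the codes made of regular simplices are locked with offset $0$.*

*(b) Half-cubes, for $d\ge5$ and $n=2^{d-1}$. Take all rotations in $\mathbb R^{d+1}$ of the code formed by the vectors in $\{\pm d^{-1/2}\}^d$ with an even number of minus signs. Here $c=1-4/d$, and these codes are locked with every offset $\rho_0\ne0$.*

**Parallel closure.** A trajectory *closes in parallel onto* $\mathcal F$ if $W(t)$ converges to a point of $\mathcal F$, $\Delta(t)>0$ for large $t$, and
$$
x_i=u_i+\gamma_Xv+o(\Delta),\qquad y_i=u_i+\gamma_Yv+o(\Delta)\qquad\text{for all }i,
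$$
for some $U(t)\in\mathcal F$ with normal $v(t)$ and some heights $\gamma_X(t),\gamma_Y(t)=O(\Delta)$. The thickness of each modality is then negligible compared with the gap, and the limit spans only $d$ of the $d+1$ dimensions.

## 3 Explaining the Lost Dimension

### 3.1 Learning the Temperature Locks the Modalities in Parallel

For symmetric codes, parallel modalities solve the unconstrained flow exactly.

**Lemma 3.1.** *Let $U$ be a half-cube or a code of orthogonal regular simplices of equal size, and let $\eta>0$. The configurations*
$$
x_i=\sqrt{1-\gamma_X^2}\,u_i+\gamma_Xv,\qquad y_i=\sqrt{1-\gamma_Y^2}\,u_i+\gamma_Yv,\qquad |\gamma_X|,|\gamma_Y|<1, \tag{2}
$$
*form a forward-invariant set of (1). On this set $\beta\to\infty$, and both $\gamma_X\beta^{1/(n\eta)}$ and $\gamma_Y\beta^{1/(n\eta)}$ are constant.*

This is the free-embedding version of the coupling in Lemma 3.1 of Yaras et al. (2024). It gives $\beta\Delta^2\propto\beta^{1-2/(n\eta)}$, which diverges exactly when $\eta>2/n$. Our main theorem shows that parallel closure then withstands every sufficiently small perturbation.

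**Theorem 3.2.** *Let $\mathcal F$ be a regular family containing a locked code, and let $\eta>2/n$. For every sufficiently large $\beta(0)$, there is a nonempty open set of initializations $W(0)$ whose trajectories close in parallel onto $\mathcal F$. Along each of them,*
$$
\ell\to0,\qquad \alpha\to\alpha_0,\qquad \Delta(t)\sim K(\log t)^{-1/(n\eta)}\quad\text{for some }K>0 .
$$
*For the codes of Lemma 3.1, this holds for every $\beta(0)>0$. The open set can be taken to contain all configurations (2) with $\gamma_X=-\gamma_Y\ne0$ for simplices, and all those with $\gamma_X\ne\pm\gamma_Y$ for half-cubes.*

To see the mechanism, take $n=d+2$ even and two orthogonal regular simplices. Let $\sigma_i=\pm1$ indicate the block of $i$, and set
$$
x_i=\cos(\sigma_ia+g)\,u_i+\sin(\sigma_ia+g)\,v,\qquad y_i=\cos(\sigma_ia-g)\,u_i+\sin(\sigma_ia-g)\,v. \tag{3}
$$
Here $g$ opens the gap, while $a$ spreads the data along $v$. To second order, the margin is $1-g^2+a^2-2|ga|$. Spreading therefore helps when $g=0$, but any gap creates a kink that opposes it. The softmax smooths the kink to about $\beta^{-1}\log\cosh(2\beta ga)$, so the coefficient of $a^2$ becomes $1-2\beta g^2$. This calculation is only a guide. The proof in Appendix B.4 assumes no symmetry of the trajectory.

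**Remarks.**

- **The limit can be suboptimal.** Lifting each $u_i$ through an angle $\epsilon a_i$ changes a contact cosine by $\epsilon^2\big(a_ia_j-\frac c2(a_i^2+a_j^2)\big)+O(\epsilon^4)$. This is negative on all contacts if we take $a_i=\pm1$ by block for two simplices, or $a_i=(c/3)^i$ for a half-cube. These limits are therefore not local maximizers of the margin.
- **Neural collapse can fail.** For every $n\ge4$, the space $\mathbb R^{n-1}$ has room for the optimal regular simplex, whose margin is $n/(n-1)$. Yet with equal learning rates, an open set of initializations reaches only margin $1$. Four pairs on the two-sphere converge to a square instead of a tetrahedron.
- **Saddles acquire open basins.** The square and the half-cubes are critical points by symmetry. By Theorem 4.1, they are strict saddles at every fixed temperature.
- **Discussion on the assumptions.** For simplices the gap alone supplies the lock. For half-cubes the proof also uses a common offset of the modalities. As in the theory of Yaras et al. (2024), $\beta$ is unbounded, whereas practical CLIP clips it. The theorem gives positive probability under uniform random initialization, but does not estimate that probability.

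### 3.2 A Slow Temperature Breaks the Lock

**Theorem 3.3.** *Let $\mathcal F$ be any regular family. Each of the following sets of initializations $(W(0),\nu(0))$ has measure zero.*

*(a) For any $\eta>0$, those for which $W(t)$ converges to a point of $\mathcal F$ with $\operatorname{dist}(W(t),\mathcal F)=o(1/\sqrt{\log t})$.*

*(b) For $0<\eta<2/n$, those whose trajectories close in parallel onto $\mathcal F$.*

**Remarks.**

- **Sharpness.** For the families of Lemma 2.1 and positive $\eta\ne2/n$, parallel closure has positive probability if and only if $\eta>2/n$. The threshold depends on neither the dimension nor the margin.
- **A speed limit.** Almost no trajectory closes in parallel onto a regular family with $\Delta=o(1/\sqrt{\log t})$. In particular, this excludes the rate $1/\log(t)^2$. There is no conflict with Yaras et al. (2024), whose result is a lower bound in a model that cannot bend.

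## 4 Mitigating the Lost Dimension

Yaras et al. (2024) propose fixing the temperature, or lowering its learning rate, in order to shrink the gap. We show that both remedies can also change the limiting representation.

**Fixed temperature.** The following is an application of a standard rank-deficiency argument (Journée et al., 2010).

**Theorem 4.1.** *Let $n\ge d+2$, $\eta=0$ and $\beta>0$. At every critical point whose $2n$ embeddings fail to span $\mathbb R^{d+1}$, the Hessian of $\ell$ has a negative eigenvalue. For almost every $W(0)$, the flow converges to embeddings that span $\mathbb R^{d+1}$.*

**Smaller learning rate of temperature.** The same initialization can have different limits on the two sides of the threshold.

**Theorem 4.2.** *Let $n=d+2\ge4$ be even, and let $0<\eta_1<2/n<\eta_2$. Fix $\beta(0)>0$ and $g\in(0,\pi/2)$. For all sufficiently small $a>0$, the flow started from (3) converges*

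- *with $\eta=\eta_1$, to an aligned regular simplex, of rank $n-1$ and margin $n/(n-1)$;*
- *with $\eta=\eta_2$, to a flat code, of rank $n-2$ and margin $1$.*

The loss and the gap tend to zero in both runs, so their limits do not reveal the difference.

## 5 Conclusion

A learned temperature can make parallel modalities self-stabilizing. It then prevents the data from using the gap direction, even in the limit where the gap vanishes. We do not settle the boundary case $\eta=2/n$, or whether every slower temperature yields full rank from almost every initialization. It also remains open which other codes are locked, and how the threshold changes when embeddings share encoder parameters.

## References

- Chowers, Naparstek, Barzelay, Weiss (2026). Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080.
- Cohn, Jiao, Kumar, Torquato (2011). Rigidity of spherical codes. *Geom. Topol.* 15.
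- Davis, Drusvyatskiy (2022). Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.* 22.
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.
- Kuperberg (2007). Optimal arrangements in packing congruent balls in a spherical container. *Discrete Comput. Geom.* 37.
- Kurdyka, Mostowski, Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Liang, Zhang, Kwon, Yeung, Zou (2022). Mind the gap. arXiv:2203.02053.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Lu, Steinerberger (2022). Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.* 59.
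- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mager, Nassar, Hansen (2026). On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698.
- Radford et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. arXiv:2110.02732.
- Yaras, Chen, Wang, Qu (2024). Explaining and mitigating the modality gap in contrastive multimodal learning. arXiv:2412.07909.
- Yaras, Wang, Zhu, Balzano, Qu (2022). Neural collapse with normalized features. *NeurIPS*.
- Yi, Douady, Chen (2025). Decipher the modality gap in multimodal contrastive learning. arXiv:2510.03268.
- Zhang, HaoChen, Huang, Wang, Zou, Yeung (2023). Diagnosing and rectifying vision models using language. *ICLR*.
- Zhang, Sui, Yeung-Levy (2024). Connect, collapse, corrupt. arXiv:2401.08567.

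## Appendix A Related Works

**Modality gap.** The locking force is a late-training counterpart of the variance-shrinking force found by Chowers et al. (2026). Mager et al. (2026) explain gap formation at low temperature through irreducible ranking errors. Our mechanism operates when all pairs are perfectly matched.

**Neural collapse and spherical codes.** The optimality of the simplex and benign landscapes at fixed temperature are known for normalized classifiers (Lu and Steinerberger, 2022; Yaras et al., 2022). Orthogonal simplices are classical optimal codes within their span (Kuperberg, 2007). The map $L^+$ and the positive vectors orthogonal to its image come from rigidity theory (see Cohn et al., 2011).

**Implicit bias and saddles.** Gradient flow on homogeneous networks approaches KKT points of the margin problem (Lyu and Li, 2020). These need not be local optima: Vardi et al. (2022) obtain this with constant probability from an inactive ReLU neuron. Davis and Drusvyatskiy (2022) observe that a nonsmooth saddle, of the kind described after (3), can attract a set of positive measure. Our loss is analytic, and the issue is whether the temperature recreates the kink fast enough. The quotient $\Psi$ below adapts the control functions of Kurdyka et al. (2000). The proof of Theorem 3.3 uses the classical invariant-cone method.

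## Appendix B Proofs

### B.1 Preliminaries

**Time change.** Let $\pi_I=-\beta^{-1}\partial\ell/\partial m_I$. This equals $e^{-\beta m_I}/(2n)$ divided by the argument of the logarithm containing $m_I$. Put $\tilde\omega_I=\pi_I/\sum_{I'}\pi_{I'}$ and $ds/dt=\beta\sum_I\pi_I$. With primes denoting $d/ds$, the flow becomes
$$
W'=\sum_I\tilde\omega_I\nabla m_I,\qquad \nu'=\eta\bar m,\qquad \bar m=\sum_I\tilde\omega_Im_I. \tag{4}
$$
Call $I$ a *contact comparison* if $(i,j)\in E$. Let $\omega$ be the softmax of $-\beta m_I$ over contact comparisons, extended by zero. Near a flat code, all margins exceed $\alpha_0/2$, and non-contact margins exceed contact margins by a constant. Hence, for some $\kappa_0>0$,
$$
\tilde\omega=\omega+O(e^{-\kappa_0\beta}), \tag{5}
$$
and the same estimate holds for first derivatives in $W$.

Suppose $W(t)$ converges to a flat code. Then $d\nu/dt$ is eventually positive, and it is bounded below as long as $\beta$ is bounded. So $\beta\to\infty$ and $s\to\infty$. Moreover $d\beta/dt=e^{-(\alpha_0+o(1))\beta}$, which gives
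$$
\beta\sim\alpha_0^{-1}\log t. \tag{6}
$$

**Coordinates near a regular family.** For a tangent vector $\xi=(\xi^X_i,\xi^Y_i)_i$ of the product of spheres at $U\in\mathcal F$, set
$$
(D\xi)_{ij}=\langle\xi^X_i,u_j\rangle+\langle u_i,\xi^Y_j\rangle,\qquad(i,j)\in E.
$$
Write the in-plane parts of $\xi^X,\xi^Y$ as $w^+\pm w^-$. Then $D\xi$ has symmetric part $L^+w^+$ and antisymmetric part $L^-w^-$. Therefore $\ker D=T_U\mathcal F\oplus\mathcal H$, where $\mathcal H$ consists of the vectors $h=(a,g,w)$ given by
$$
\xi_i^X=(a_i+g_i)v+w_i,\qquad \xi_i^Y=(a_i-g_i)v-w_i .
$$
Here $g\in\mathbb R^n$, $w\in\ker L^-$, and $a$ lies in a smoothly chosen complement $\mathcal A$ of the linear vectors. The squared length of $h$ is $2(|a|^2+|g|^2+|w|^2)$.

Let $\theta$ be local coordinates on $\mathcal F$, and let $z\in(\ker D)^\perp$. All ranks are constant, so after choosing smooth frames, $W=\exp_{U(\theta)}(z+h)$ defines a chart. In it, $r=|z|+|h|$ is comparable to $\operatorname{dist}(W,\mathcal F)$. For a contact comparison, Taylor expansion gives
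$$
\alpha_0-m_I=(Dz)_{ij}+Q_I(h)+O(r|z|+r^3), \tag{7}
$$
$$
Q_I(h)=\tfrac12|\xi_k^X-\xi_k^Y|^2+\langle\xi_i^X,\xi_j^Y\rangle-\tfrac c2\big(|\xi_i^X|^2+|\xi_j^Y|^2\big).
$$

### B.2 Proof of Lemma 2.1

**(a)** Put $q=n-d$. Every block has at least two elements because $n\le2d$, and the dimensions of the blocks add up to $d$. The family is smoothly parametrized by the orthogonal subspaces and by open sets of vertex positions within them. The contacts are the pairs in different blocks.

Each block $\mathcal B$ has a unique relation $\sum_{i\in\mathcal B}p_iu_i=0$ with $\sum_{i\in\mathcal B}p_i=1$, and all $p_i$ are positive. For distinct blocks,
$$
\sum_{i\in\mathcal B,\,j\in\mathcal B'}p_ip_j(L^\pm w)_{ij}=0. \tag{8}
$$
So the positive vector $(p_ip_j)_E$ is orthogonal to $\operatorname{im}L^+$.

Suppose $L^\pm w=0$. Summing against $p_i$ shows that $\sum_{i\in\mathcal B}p_iw_i$ is orthogonal to every other block. The components of $w_i$ in the other blocks are thus linear functions of $u_i$. These linear maps assemble into a matrix with zero diagonal blocks, which is skew for $L^+$ and symmetric for $L^-$. Conversely, all such matrices and all within-block motions give kernel elements. Hence both ranks are constant, and $\ker L^+$ consists of rotations and within-block motions. Rotations that move $v$ supply the linear vectors $a$. This proves regularity.

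If $(a_i-a_j)_E\in\operatorname{im}L^-$, then by (8) the average $\sum_{i\in\mathcal B}p_ia_i$ is the same for all blocks. After subtracting it, $a$ satisfies every linear relation among the $u_i$, so it is linear. This proves (L1).

For (L2), take regular simplices, so that $p_i=1/|\mathcal B|$. Choose an ordered pair of distinct blocks $(\mathcal B,\mathcal B')$ uniformly, and then $i\in\mathcal B$ and $j\in\mathcal B'$ uniformly. Set $k=i$ with probability $\frac12+\frac{q-1}{4n}(|\mathcal B|-|\mathcal B'|)\in(0,1)$, and $k=j$ otherwise. This law has the required symmetry, and orthogonality follows from (8). For $l\in\mathcal B$,
$$
\mu(i=l)=\frac1{q|\mathcal B|},\qquad \mu(k=l)=\frac1{2q|\mathcal B|}+\frac1{2n},
$$
which gives the required identity.

**(b)** We first show that every solution $V_i\in\mathbb R^d$ of
$$
\langle V_i-V_j,u_i-u_j\rangle=0,\qquad (i,j)\in E, \tag{9}
$$
is an infinitesimal rigid motion $V_i=Au_i+V_0$ with $A$ skew. Rescale the code to the group of even sign vectors, and let $f_k(u)=u_kV(u)_k$, where $k$ now indexes a coordinate. If $u^{kl}$ denotes $u$ with coordinates $k$ and $l$ flipped, then (9) reads
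$$
f_k(u)+f_k(u^{kl})+f_l(u)+f_l(u^{kl})=0.
$$
The characters of the group correspond to bipartitions $\{S,S^c\}$ of the coordinates. In Fourier terms, the equation says that $\hat f_k(S)+\hat f_l(S)=0$ whenever $k\ne l$ lie on the same side. A side of size one or two contributes one free parameter, and other sides contribute none. The solution space thus has dimension $d+\binom d2$, which is the dimension of the rigid motions.

If $a_i+a_j=(L^+w)_{ij}$ on $E$, then $V_i=w_i+a_iu_i/\alpha_0$ solves (9). Hence $a_i=\alpha_0\langle V_0,u_i\rangle$ is linear, which proves (L1). The case $a=0$ shows that $\ker L^+$ consists of rotations. The neighbors of $u_i$ sum to a multiple of $u_i$, so the all-ones vector is orthogonal to $\operatorname{im}L^+$. The orbit is therefore a regular family, and the uniform $\mu$ satisfies (L2) and (L3). ∎

### B.3 Proof of Lemma 3.1

The symmetry group of $U$ in $v^\perp$ is transitive, and the stabilizer of $u_i$ fixes only $\operatorname{span}(u_i,v)$. The configurations with this symmetry are therefore $x_i=\cos\varphi_X\,u_i+\sin\varphi_X\,v$ and $y_i=\cos\varphi_Y\,u_i+\sin\varphi_Y\,v$, and the flow preserves them.

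On this set the metric is $n(d\varphi_X^2+d\varphi_Y^2)$, and every margin is a positive multiple of $\cos\varphi_X\cos\varphi_Y$. Thus (4) gives $\gamma_X'=-\bar m\gamma_X/n$, $\gamma_Y'=-\bar m\gamma_Y/n$ and $\nu'=\eta\bar m$. The conservation laws follow. The margins are positive and nondecreasing, so $\beta\to\infty$ as in B.1. ∎

### B.4 Proof of Theorem 3.2

Let $U_0$, at $\theta=0$, be locked with offset $\rho_0$. Throughout, $I$ ranges over contact comparisons and $\lambda=\alpha_0/n$.

**Step 1: separating the parallel modes.** Since $U_0$ is centered, $\mathbf 1$ is not linear for nearby codes. We may therefore take $\mathcal A=\mathbb R\mathbf 1\oplus\{\text{affine vectors}\}^\perp$. Write $a=\bar a\mathbf 1+\tilde a$ accordingly, and $g=\gamma\mathbf 1+\tilde g$ with $\tilde g\perp\mathbf 1$. Put $b=(\tilde a,\tilde g)$ and $\rho=\bar a/\gamma$, and use orthonormal frames for $b$, $w$ and $z$. Define
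$$
N=\bar a^2+\gamma^2+\frac{|b|^2+|w|^2}{n},\qquad \phi_I=\alpha_0(1-N)-m_I .
$$
Expanding (7) gives
$$
\phi_I=(Dz)_{ij}+\gamma B_I(b)+P_I(w)+R_I, \tag{10}
$$
where
$$
B_I(b)=4\tilde g_k-(1+c)(\tilde g_i+\tilde g_j+\tilde a_i-\tilde a_j)+\rho\alpha_0(\tilde a_i+\tilde a_j+\tilde g_i-\tilde g_j),
$$
$$
P_I(w)=2|w_k|^2-\langle w_i,w_j\rangle-\tfrac c2(|w_i|^2+|w_j|^2)-\lambda|w|^2 .
$$
The remainder $R_I$ is the sum of a quadratic form in $b$, quadratic terms containing a factor $z$, and a smooth function of order $r^3$.

**Step 2: the lock.** We claim that there is $\kappa_1>0$ such that, for $(\theta,\rho)$ near $(0,\rho_0)$ and all $z,b,w$,
$$
\max_I\big[(Dz)_{ij}+B_I(b)+P_I(w)\big]\ge2\kappa_1\big(|z|+|b|+|w|^2\big). \tag{11}
$$
Both sides scale alike under $(z,b,w)\mapsto(\tau^2z,\tau^2b,\tau w)$. By compactness and continuity, it suffices to show that the maximum is positive at $(0,\rho_0)$ whenever $(z,b,w)\ne0$.

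Average the bracket against $\mu$. By (L2) and (L3), the first two terms average to zero, while
$$
\sum_I\mu_IP_I(w)=\tfrac12\sum_I\mu_I|w_i-w_j|^2 .
$$
If the maximum is at most zero, then every bracket vanishes and $w$ is constant on the connected contact graph. A constant $w$ is orthogonal to $v$ and to every $u_i$, so $w=0$.

Comparing $k=i$ with $k=j$ now gives $\tilde g_i=\tilde g_j$ on contacts, so $\tilde g=0$. The antisymmetric and symmetric parts of the remaining equation are the hypotheses of (L1) for $\tilde a$. Thus $\tilde a$ is affine, and hence zero. Finally $Dz=0$, so $z=0$. This proves (11).

**Step 3: a Lyapunov function.** For $\gamma>0$, set
$$
\Phi=\frac1\beta\log\sum_Ie^{\beta\phi_I},\qquad \Psi=\frac{\Phi}{\gamma^2},\qquad J=\frac{|\nabla\Phi|}{\gamma},
$$
$$
T=\frac{|z|+\gamma|b|+|w|^2}{\gamma^2},\qquad \delta=\gamma+\frac1{\beta\gamma^2}.
$$
We work in the region $\Omega_\epsilon$ where $\gamma>0$ and $|\theta|+|\rho-\rho_0|+T+\delta<\epsilon$. All constants below are independent of the small number $\epsilon$.

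In this region, $r=O(\gamma)$ and $R_I=O(\gamma^2(T^2+\gamma))$. We have $\nabla\Phi=\sum\omega_I\nabla\phi_I$. Both $\Phi$ and $\sum\omega_I\phi_I$ lie within $O(1/\beta)$ of $\max_I\phi_I$, so $\partial_\nu\Phi=\sum\omega_I\phi_I-\Phi=O(1/\beta)$. Applying (11) with $\gamma b$ in place of $b$ gives
$$
\kappa_1T-C\delta\le\Psi\le C(T+\delta). \tag{12}
$$

Consider the vector field $\Xi=2z\cdot\partial_z+2b\cdot\partial_b+w\cdot\partial_w$, whose length is $O(\gamma\sqrt T)$. By (10),
$$
\Xi\phi_I=2\phi_I+O(\gamma^2(T^2+\gamma)).
$$
Averaging against $\omega$ and using (12) gives $CJ\sqrt T\ge\kappa_1T-C\delta$. Young's inequality then yields, for some $\kappa_2>0$,
$$
J^2\ge\kappa_2T-C\delta. \tag{13}
$$

**Step 4: its derivative.** By (4) and (5),
$$
W'=-\alpha_0\nabla N-\nabla\Phi+O(e^{-\kappa_0\beta}).
$$
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the linear vectors. Put $\iota(\theta)=n/|\Pi\mathbf 1|^2-1\ge0$. This vanishes at centered codes, so $\iota=O(\epsilon)$.

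On $\mathcal F$, the gradient of the coordinate $\bar a$ is the displacement $a=\Pi\mathbf 1/(2|\Pi\mathbf 1|^2)$. This equals $\frac{1+\iota}{2n}\partial_{\bar a}$ plus a vector tangent to $\mathcal F$. The differentials of $\gamma\mathbf 1$, $b$ and $w$ on $\mathcal F$ are orthogonal projections. Therefore
$$
\alpha_0\nabla N=\lambda\big(h\cdot\partial_h+\iota\,\bar a\,\partial_{\bar a}\big)+O(\gamma)\cdot\partial_\theta+O(\gamma^2). \tag{14}
$$
It follows that
$$
\begin{aligned}
(\log\gamma)'&=-\lambda+O(J+\delta),&\qquad \nu'&=\eta\alpha_0+O(\delta),\\
\rho'&=-\lambda\iota\rho+O(J+\delta),&\theta'&=O(J+\delta).
\end{aligned} \tag{15}
$$
The expansion (10) gives
$$
(h\cdot\partial_h+2z\cdot\partial_z)\phi_I=2\phi_I+O(\gamma^3),\qquad
\bar a\,\partial_{\bar a}\phi_I=O(\gamma^2(T+\gamma)),\qquad
\partial_\theta\phi_I=O(\gamma^2).
$$
The field $2z\cdot\partial_z$ has length $O(\gamma^2)$, so it can be inserted in (14) at no further cost. Hence
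$$
\langle\nabla\Phi,\alpha_0\nabla N\rangle=2\lambda\Phi+\gamma^2\,O(\epsilon T+\delta+\gamma J).
$$
In $\Psi'=\Phi'/\gamma^2-2\Psi(\log\gamma)'$, the terms $\pm2\lambda\Psi$ cancel, leaving
$$
\Psi'=-J^2+O\big(\epsilon T+\delta+\gamma J+|\Psi|(J+\delta)\big).
$$
By (12) and Young's inequality, the right side is at most $-\frac34J^2+C\epsilon T+C\delta$. Now fix $\epsilon$ small and apply (13) and (12). For a sufficiently small $\kappa>0$,
$$
\Psi'\le-\tfrac12J^2-\kappa\Psi+C\delta. \tag{16}
$$
Since $\eta>2/n$, we may also require $2\kappa\le\min\{\lambda,\ \alpha_0(\eta-2/n)\}$.

**Step 5: trapping.** Start in $\Omega_{\epsilon_0}$, with $\epsilon_0$ much smaller than $\epsilon$. For every large $\beta(0)$, this is a nonempty open condition on $W(0)$. Consider the maximal interval on which the trajectory stays in $\Omega_\epsilon$ and $\int_0^s(J+\delta)<1$.

On this interval, (15) gives $\delta\le C\epsilon_0e^{-2\kappa s}$. Multiply (16) by $e^{\kappa s}$, integrate, and use (12) to obtain
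$$
e^{\kappa s}T(s)+\int_0^se^{\kappa\tau}J(\tau)^2\,d\tau\le C\epsilon_0 .
$$
By Cauchy–Schwarz, $\int_0^s(J+\delta)\le C\sqrt{\epsilon_0}$. By (L3), either $\iota\equiv0$ or $\rho_0=0$. In both cases the term $-\lambda\iota\rho$ cannot increase $|\rho-\rho_0|$. So (15) gives $|\theta|+|\rho-\rho_0|\le C\sqrt{\epsilon_0}$, and it keeps $\gamma$ away from zero on bounded intervals. For small $\epsilon_0$, the maximal interval is therefore $[0,\infty)$. It covers all $t\ge0$, because $ds/dt$ is bounded.

Now $\theta$ converges, $\rho$ is bounded, and $\gamma,T\to0$. Hence $W$ converges to a point of $\mathcal F$, with
$$
x_i=u_i+(\bar a+\gamma)v+o(\gamma),\qquad y_i=u_i+(\bar a-\gamma)v+o(\gamma).
$$
This is parallel closure with $\Delta\sim2\gamma$. By (15), $\gamma\beta^{1/(n\eta)}$ has a positive limit, and (6) gives the stated rate. Also $\alpha\to\alpha_0$ and $\beta\to\infty$, so $\ell\to0$.

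Finally, take one of the initializations (2) named in the theorem, and orient $v$ so that $\gamma_X>\gamma_Y$. By Lemma 3.1, its trajectory has $\theta=0$, $T=0$ and $\delta\to0$. Its offset $\rho$ tends to $(\gamma_X+\gamma_Y)/(\gamma_X-\gamma_Y)$, which is a valid $\rho_0$ by Lemma 2.1. It therefore enters the open set $\Omega_{\epsilon_0}$ in finite time, and so do all nearby trajectories. ∎

### B.5 Proof of Theorem 3.3

**(a)** Take $\mathcal A$ orthogonal to the linear vectors, and use orthonormal frames for $h$ and $z$. The three coordinate directions are then mutually orthogonal on $\mathcal F$. Put $\hat z=\beta z$ and $\hat h=\sqrt\beta\,h$, and use $\nu$ as time. By (6), the trajectories in question satisfy $\beta r^2\to0$. In particular, $\hat h\to0$.

**Step 1: $\hat z$ converges.** Define $\Lambda_\theta(\hat z)=\log\sum_I\exp\big((D\hat z)_{ij}\big)$, summing over contact comparisons. Symmetrizing the positive vector orthogonal to $\operatorname{im}L^+$ makes it orthogonal to $\operatorname{im}D$. So $D\hat z$ has entries of both signs whenever $\hat z\ne0$. Thus $\Lambda_\theta$ is coercive with positive definite Hessian, and its minimizer $z^*(\theta)$ is smooth.

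By (7), $\beta(\alpha_0-m_I)=(D\hat z)_{ij}+o(1)$. Hence
$$
\frac{d\hat z}{d\nu}=\frac{\beta}{\eta\alpha_0}\big(-\nabla\Lambda_\theta(\hat z)+o(1)\big).
$$
Let $\theta_\infty$ be the limit of $\theta$, and fix any sphere centered at $z^*(\theta_\infty)$. For $\theta$ near $\theta_\infty$, the outward radial derivative of $\Lambda_\theta$ has a positive lower bound on that sphere, and by convexity also outside it. Therefore $\chi=\hat z-z^*(\theta)\to0$.

**Step 2: the rescaled system has an unstable direction.** The $\theta$- and $h$-components of $\nabla m_I$ vanish on $\mathcal F$. Write the $h$-component as $A_I(\theta)h+O(|z|+r^2)$. On bounded sets of $(\theta,\hat h,\hat z)$, with errors measured in $C^1$,
$$
\omega=\operatorname{softmax}\big(D\hat z+Q(\hat h)\big)+O(\beta^{-1/2}),\qquad \frac{d\theta}{d\nu}=O(\beta^{-1/2}),
$$
$$
\frac{d\hat h}{d\nu}=\Big(\frac12+\frac1{\eta\alpha_0}\sum_I\omega_IA_I\Big)\hat h+O(\beta^{-1/2}),\qquad
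\frac{d\hat z}{d\nu}=\frac{\beta}{\eta\alpha_0}\big(-D^*\omega+O(\beta^{-1/2})\big).
$$
Here $D^*\omega$ is the gradient of $z\mapsto\sum_I\omega_I(Dz)_{ij}$.

Fix $U\in\mathcal F$, at $\theta=0$. In the variables $(\theta,\hat h,\chi)$, the system reads
$$
\frac{d}{d\nu}(\theta,\hat h)=(0,S\hat h)+\mathcal R_1,\qquad \frac{d\chi}{d\nu}=\beta(-M\chi+\mathcal R_2), \tag{17}
$$
where $M$ is positive definite. Since $Q$ is quadratic and $\nabla\Lambda_\theta(z^*(\theta))=0$, the remainders have Lipschitz constants below any given $\epsilon$, on a small ball about the origin and for large $\nu$.

Let $\omega^*=\operatorname{softmax}(Dz^*(0))$. Since $D^*\omega^*=0$, the code $U$ is a critical point of $\sum\omega_I^*m_I$, and $\sum\omega_I^*A_I$ is the compression of its Hessian to $\mathcal H$. So $S$ is symmetric, with quadratic form
$$
\tfrac12|h|^2-\frac2{\eta\alpha_0}\sum_I\omega_I^*Q_I(h).
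$$
For $g=0$ and $w=0$, the sum equals $\sum_I\omega^*_I\big(a_ia_j-\frac c2(a_i^2+a_j^2)\big)$. Since $c\ge0$, it is negative when $a$ equals $1$ and $-1$ at the ends of one contact and $0$ elsewhere. Projecting $a$ onto $\mathcal A$ does not change this value, because linear vectors come from rotations and lie in the kernel of the Hessian. Thus the top eigenvalue $\lambda_1$ of $S$ is positive.

**Step 3: an invariant cone.** Take two distinct solutions of (17) that stay in the ball for all $\nu\ge\nu_1$, with $\nu_1$ large. Let $d_1$ be the norm of their difference in the top eigenspace of $S$. Let $d_2$ be its norm in the remaining $(\theta,\hat h)$ coordinates, and $d_3$ its norm in $\chi$. Where $d_1\ge\max(d_2,d_3)$,
$$
\frac{dd_1}{d\nu}\ge(\lambda_1-3\epsilon)d_1,\qquad
\frac{dd_2}{d\nu}\le\lambda_2d_2+3\epsilon d_1,\qquad
\frac{dd_3}{d\nu}\le\beta\big(-\lambda_{\min}(M)d_3+3\epsilon d_1\big),
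$$
for some $0\le\lambda_2<\lambda_1$. For small $\epsilon$, this cone is forward invariant and $d_1$ grows without bound in it. That is impossible in a ball.

Hence $d_1<\max(d_2,d_3)$ at $\nu_1$. The states at $\nu_1$ whose solutions stay in the ball therefore lie on a Lipschitz graph of positive codimension in $\{\nu=\nu_1\}$. Since the flow (1) is smooth, the union of the orbits through this graph has measure zero. Countably many such balls cover all the points $(\theta,0,0)$. By Step 1, every trajectory in question stays in one of them after some large integer $\nu_1$. This proves (a).

**(b)** Let $\Gamma=\sum_i(1-Z_{ii})$. The field $-\nabla\Gamma$ has components $y_i-Z_{ii}x_i$ and $x_i-Z_{ii}y_i$. Therefore
$$
\begin{aligned}
-\langle\nabla\Gamma,\nabla m_I\rangle
&=2-\langle x_i,x_j\rangle-\langle y_i,y_j\rangle-2Z_{kk}^2+(Z_{ii}+Z_{jj})Z_{ij}\\
&=(Z_{ij}-Z_{ji})+\tfrac12\big|(x_i-y_i)-(x_j-y_j)\big|^2\\
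&\qquad+2m_I(1-Z_{kk})+(Z_{ii}+Z_{jj}-2Z_{kk})(1+Z_{ij}).
\end{aligned} \tag{18}
$$
Average the last expression against $\omega$. The first term contributes a nonnegative amount, because $\omega_{ijk}/\omega_{jik}=e^{\beta(Z_{ij}-Z_{ji})}$. The second is nonnegative. Under parallel closure, $1-Z_{ii}=(1+o(1))\Gamma/n$ for every $i$. So the third is $(2\alpha_0/n+o(1))\Gamma$, and the fourth is $o(\Gamma)$. By (4) and (5),
$$
(\beta\Gamma)'\le-\big(\alpha_0(2/n-\eta)-o(1)\big)\beta\Gamma+o(1).
$$
For $\eta<2/n$, this forces $\beta\Gamma\to0$. Since $\operatorname{dist}(W,\mathcal F)^2=O(\Delta^2)=O(\Gamma)$, the claim follows from (6) and part (a). ∎

### B.6 Proof of Theorem 4.1

Regard $W$ as a $2n\times(d+1)$ matrix, and write $\ell=f(G)$, where $G=WW^\top$ and $f$ is convex. At a critical point there is a diagonal matrix $\Lambda$ such that $M=\nabla f(G)-\Lambda$ satisfies $MW=0$.

Suppose that $Wv=0$ for a unit vector $v$, and that the Hessian is positive semidefinite. Its value in the tangent direction $av^\top$ is $2a^\top Ma$, so $M\succeq0$. For any Gram matrix $G'$ of $2n$ unit vectors, in any dimension,
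$$
f(G')-f(G)\ge\langle\nabla f(G),G'-G\rangle=\langle M,G'\rangle\ge0.
$$
Thus $W$ minimizes the loss over all dimensions.

On the other hand, Jensen's inequality gives $\ell\ge\log(1+(n-1)e^{-\beta m_{\rm av}})$, with equality only if all margins are equal. With $\bar x,\bar y$ the modality centers, the average margin is
$$
m_{\rm av}=\frac1{n-1}\sum_i\langle x_i-\bar x,y_i-\bar y\rangle\le\frac n{n-1},
$$
with equality only if $\bar x=\bar y=0$ and $x_i=y_i$ for all $i$. The aligned regular simplex attains both bounds, and nothing else does. Its rank is $n-1>d$, which contradicts $Wv=0$. This proves the first claim.

Gradient flow of an analytic function on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984). For a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Applying this to the time-one map proves the second claim. ∎

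### B.7 Proof of Theorem 4.2

The claim for $\eta_2$ follows from Theorem 3.2, since $a=0$ is a configuration (2) with $\gamma_X=-\gamma_Y\ne0$. Now let $\eta=\eta_1$.

The family (3) is the fixed set of the symmetries of the two simplices together with the involution that exchanges modalities, exchanges blocks and reverses $v$. It is therefore invariant. Its metric is $2n(dg^2+da^2)$. The margins between blocks and within blocks are, respectively,
$$
m_\pm=\cos2g+\sin^2(g\pm a),\qquad m_0=\tfrac n{n-2}(\cos^2a-\sin^2g),
$$
and
$$
\ell=\tfrac12\sum_\pm\log\big(1+(\tfrac n2-1)e^{-\beta m_0}+\tfrac n2e^{-\beta m_\pm}\big).
$$
Let $\omega_+,\omega_-,\omega_0$ be the total $\tilde\omega$-weights of the three types. The smaller of $m_\pm$ has the larger weight, and
$$
|\omega_+-\omega_-|\le\beta|m_+-m_-|=\beta|\sin2g\sin2a|. \tag{19}
$$

For $a(0)=0$, the loss tends to zero by Lemma 3.1. So for small $a(0)>0$, it eventually falls below $(\log2)/(2n)$. From then on, every $\beta m_I$ is bounded below by a positive constant. Hence $\beta$ increases to infinity, and $s\to\infty$.

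All $Z_{ii}$ are equal, so the fourth term of (18) vanishes. The first has nonnegative $\tilde\omega$-average, by the ordering of $\omega_\pm$. Therefore $\Gamma'\le-2\bar m\Gamma/n$, and $\Gamma\beta^{2/(n\eta)}$ is nonincreasing. Since $\Gamma=2n\sin^2g$ and $\eta<2/n$, we get $\beta\sin^2g\to0$. Together with (19), this yields
$$
\begin{aligned}
2n\,a'&=(\omega_++\omega_-)\cos2g\sin2a+(\omega_+-\omega_-)\sin2g\cos2a-\tfrac n{n-2}\,\omega_0\sin2a\\
&=\sin2a\,\Big(1-\omega_0-\tfrac n{n-2}\,\omega_0+o(1)\Big).
\end{aligned}
$$
The sets $a=0$ and $a=\pi/2$ are invariant, so $a$ stays strictly between them.

At $\sin g=0$, the margins $m_0$ and $m_\pm$ cross at the angle $a_*$ with $\sin^2a_*=1/(n-1)$. For each $\epsilon>0$, the weight $\omega_0$ thus tends to $0$ along the times when $a\le a_*-\epsilon$, and to $1$ along the times when $a\ge a_*+\epsilon$. The equation for $a'$ then gives $a\to a_*$. In the limit the pairs are aligned and every margin equals $n/(n-1)$, so the limit is the regular simplex. ∎
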